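\documentclass[12pt,a4paper,reqno,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}

\numberwithin{equation}{section}

\newtheorem{defi}{Definition}[section]
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lemm}[defi]{Lemma}
\newtheorem{rem}[defi]{Remark}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{prop}[defi]{Proposition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Tails of Dynamic Exceedance Times]{Sharp Tail Estimates for Dynamic Exceedance Times of Gaussian Copula Processes}
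\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the first time a stationary Gaussian sequence in $\R^N$ leaves a time-dependent convex set. This covers exceedance times of Gaussian copula processes with seasons and trends.

We compare the negative logarithm of the survival probability with the value of an explicit convex minimisation problem, uniformly over all horizons and all sets. The two agree up to a constant factor if and only if there is a spectral density whose mass above height $K$ is $O(1/\log K)$. Their ratio tends to one, as the one-step hazards at the minimiser tend to zero, if and only if this mass is $o(1/\log K)$ and no two distinct times are perfectly correlated.

Under the latter conditions, and for high thresholds with periodic or increasing risk, the return period is asymptotically that of the independent model, and is asymptotically conservative among strongly mixing models with the same marginals. For scalar sequences with decreasing correlations of order $t^{-\beta}$, $0<\beta<1$, we determine on the logarithmic scale the whole crossover from an exponential to a stretched exponential tail.
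\end{abstract}

\maketitle

\section{Introduction}

The reliability of a structure is governed by the time $\tau$ at which an environmental process first leaves a safe set. A common model is the Gaussian copula process $V_t=F_t^{-1}\Phi(Z_t)$, where $Z$ is a stationary Gaussian sequence and the marginal distributions $F_t$ carry seasons and trends \cite{Pap}. Sande \cite{Sande} tested such models against an ergodic estimator of the return period $\E[\tau]$, found a good fit to wind data, and argued heuristically that they are conservative at thresholds beyond the data. In terms of $Z$, the safe set moves with time, and one of the fitted models has non-summable correlations. Its return periods were obtained by simulation. This raises the question of what the law of $\tau$ is for a general moving set and a general correlation structure.

Two regimes have been studied extensively. In the first, the threshold is high and the expected number of exceedances is bounded. If the autocorrelation satisfies $r(t)\log t\to0$, then $Z$ behaves like an independent sequence \cite{Berman,LLR}, also for moving thresholds \cite{Husler}. These results have an additive error, so they control neither small values of $\PP(\tau\geq t)$ nor $\E[\tau]$. For non-negative correlations, the multiplicative comparison inequality of \cite{LiShao} reaches further, as long as the independent model remains accurate.

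In the second regime, known as persistence, the threshold is fixed and $t\to\infty$. Decay rates were obtained in \cite{NR,DM,FFN}, and the existence of exponential rates in \cite{FFMuk}. Exact logarithmic asymptotics under long memory were recently found in \cite{FFMui}, extending \cite{BDZ}. Between the two regimes lie the stretched exponential laws for return intervals reported in \cite{AK,Bunde} and examined by perturbation theory in \cite{Olla}.

We give a single formula for $-\log\PP(\tau\geq t)$ that connects these regimes. The process may buy a deterministic drift at its Cameron--Martin cost, and then pays a hazard at each time step as if the steps were independent. We find the exact spectral condition under which the resulting convex minimisation problem is correct up to a constant factor, for all horizons and all moving convex sets in $\R^N$. We also find the exact condition under which it is asymptotically correct when the hazards at the minimiser are small. These conditions restrict neither the signs of the correlations nor the location of spectral singularities.

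That the formula is an upper bound follows from the Gaussian correlation inequality of Nakamura and Tsuji \cite{NT} and an exponential tilt, a combination used for orthants in \cite{Mulgund,Bakshi}. Our contribution is the matching lower bound, the necessity of the conditions, and the consequences for exceedance times. All results are in discrete time.

Section \ref{sec:standard} collects the known inequalities that we use. The formula and the main theorem are stated in Section \ref{sec:formula}. In Section \ref{sec:models} we apply them to long memory and to return periods. The proofs are given in Appendix \ref{sec:proofs}.

\section{Standard Gaussian Inequalities}\label{sec:standard}

We write $\N=\{0,1,\dots\}$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The standard Gaussian measure on $\R^d$ is $\gamma_d$. In one dimension its density is $\phi$ and its tail is $\Pb=1-\Phi$. We will use that $\phi(u)\geq u\Pb(u)$ and that $e^{u^2/2}\Pb(u)$ is decreasing.

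\begin{defi}
A \emph{parent process} is a stationary Gaussian process $Z=\{Z_t\}_{t\in\Z}$ in $\R^N$ such that $Z_0$ has law $\gamma_N$. Its autocorrelation is $r(t)=\E[Z_tZ_0^T]$. It has the matrix-valued \emph{spectral density} $w$ if $r(t)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{it\omega}w(\omega)\,d\omega$ for all $t$.
\end{defi}

Relative entropy is denoted by $D(\nu\|\nu')$. It does not increase when the same map is applied to both measures, and for every $\nu$-integrable $g$ we have
\begin{equation}\label{eq:DV}
D(\nu\|\nu')\geq\int g\,d\nu-\log\int e^g\,d\nu'.
\end{equation}

\begin{thm}[Pr\'ekopa; Brascamp and Lieb \cite{BL}]\label{thm:BL}
Marginals of log-concave functions are log-concave. If $X$ has a log-concave density with respect to $\gamma_d$, then $\Cov(X)\leq I$.
\end{thm}

If such an $X$ is centred, then applying the covariance bound to its exponential tilts gives $\E[e^{\ip{\zeta}{X}}]\leq e^{|\zeta|^2/2}$. Hence, for an $N\times d$ matrix $B$ with $BB^T=I$,
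\begin{equation}\label{eq:subgauss}
\PP(|BX|>z)\leq 2Ne^{-z^2/(2N)},\qquad z\geq0.
\end{equation}

\begin{thm}[Nakamura and Tsuji]\label{thm:NT}
Let $g_1,\dots,g_n:\R^d\to[0,\infty)$ be upper semicontinuous and log-concave, with $0<\int g_j\,d\gamma_d<\infty$ and $\int xg_j(x)\,d\gamma_d(x)=0$. Then
$$\int\prod_jg_j\,d\gamma_d\geq\prod_j\int g_j\,d\gamma_d.$$
See \cite[Theorem 2.4 and Lemma 2.6]{NT}, or \cite[Corollary 2]{Courtade} for this formulation.
\end{thm}

\begin{thm}[Chen, Dafnis and Paouris \cite{CDP}]\label{thm:CDP}
Let $X_1,\dots,X_n$ be centred, jointly Gaussian vectors. Assume that their joint covariance matrix is at most $k\geq1$ times its block diagonal part. Then, for measurable $g_j\geq0$,
$$\E\Big[\prod_jg_j(X_j)\Big]\leq\prod_j\E\big[g_j(X_j)^k\big]^{1/k}.$$
\end{thm}

\section{A Variational Formula for Exceedance Times}\label{sec:formula}

We fix a parent process $Z$. Constants may depend on its law, but never on the horizon or on the sets below.

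\begin{defi}
A \emph{safe region} is a family $C=\{C_s\}_{s\in S}$ of open convex subsets of $\R^N$, indexed by a finite set $S\subset\Z$. Its \emph{cumulative hazard} is
$$H(C)=-\log\PP(Z_s\in C_s\text{ for all }s\in S).$$
We call $C$ \emph{proper} if $0<H(C)<\infty$.
\end{defi}

If $\tau=\min\{s\geq0:Z_s\notin C_s\}$ and $S=\{0,\dots,t-1\}$, then $\PP(\tau\geq t)=e^{-H(C)}$. The first exceedance of a level $v$ by $V_s=F_s^{-1}\Phi(Z_s)$ corresponds to $C_s=(-\infty,\Phi^{-1}F_s(v))$.

\begin{defi}
The \emph{centred hazard} of an open convex set $J\subseteq\R^N$ is
$$\chi(J)=\sup_{\mu\in\R^N}\Big\{-\log\int_Je^{\ip{\mu}{z}}\,d\gamma_N(z)\Big\}.$$
Let $R$ be the covariance matrix of $\{Z_s\}_{s\in S}$, and let $R^{-1}$ be its inverse on its range. We define
\begin{equation}\label{eq:formula}
\II(C)=\inf_{f\in\operatorname{range}R}\Big\{\tfrac12\ip{f}{R^{-1}f}+\sum_{s\in S}\chi(C_s-f_s)\Big\}.
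\end{equation}
\end{defi}

We will see that $\chi(J)\sim\gamma_N(J^c)$ when the latter is small, and that \eqref{eq:formula} is a convex problem. For proper $C$ it has a unique minimiser $f^*$. The largest one-step hazard at the minimiser is denoted by
$$q(C)=\max_{s\in S}\chi(C_s-f^*_s).$$

\begin{defi}
If $Z$ has a spectral density $w$, we put
$$\eps(K)=\frac1{2\pi}\int_{\{\|w\|>K\}}\|w(\omega)\|\,d\omega,\qquad\sigma=\limsup_{K\to\infty}\eps(K)\log K.$$
Otherwise we put $\sigma=\infty$. We call $Z$ \emph{admissible} if $\sigma=0$ and $\|r(t)\|<1$ for all $t\neq0$.
\end{defi}

Our main result is the following.

\begin{thm}\label{thm:main}
Let $Z$ be a parent process, and let $C$ range over all proper safe regions.
\begin{itemize}
\item[(i)] We always have $H(C)\leq\II(C)$.
\item[(ii)] There is a $c>0$ such that $H(C)\geq c\,\II(C)$ for all $C$ if and only if $\sigma<\infty$.
\item[(iii)] We have $H(C)/\II(C)\to1$ as $q(C)\to0$, uniformly in $C$, if and only if $Z$ is admissible.
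\end{itemize}
\end{thm}

\begin{rem}
We have $\sigma=0$ whenever $\int\|w\|\log(1+\|w\|)<\infty$. This allows integrable power singularities at finitely many frequencies, and any zeros or gaps in the spectrum. For $N=1$, the condition $|r(t)|<1$ holds automatically when there is a spectral density. Berman's condition $r(t)\log t\to0$ does not imply $\sigma<\infty$, since singular spectral measures can have polynomially decaying Fourier coefficients \cite{Salem}.
\end{rem}

Part (ii) requires no smallness. In particular it gives the order of the logarithm of the persistence probability below any fixed or moving level. In part (iii), $q(C)$ can be read off from the solution of \eqref{eq:formula}. It can also be bounded in advance in two common situations.

\begin{cor}\label{cor:apriori}
Let $Z$ be admissible. Then $H(C)/\II(C)\to1$ as $\max_s\gamma_N(C_s^c)\to0$, uniformly over the proper safe regions of either of the following types.
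\begin{itemize}
\item[(a)] All $C_s$ are symmetric about the origin. Here $\II(C)=-\sum_s\log\gamma_N(C_s)$.
\item[(b)] We have $N=1$, $r\geq0$ and $C_s=(-\infty,b_s)$.
\end{itemize}
\end{cor}

The idea behind the lower bound is as follows. Given survival, the mean of the process accounts for the quadratic term in \eqref{eq:formula}. We remove this mean and insert softened constraints one at a time, from the most distant to the nearest, re-centring after each step. Centring cancels the first order effect of the earlier constraints, which is the effect that accumulates under long memory. The second order effect is controlled by a shift built from the frequencies where $w$ is not too large. Working at a fixed mean is familiar from Plefka's expansion \cite{Plefka}, sequential insertion from the proof of Janson's inequality in \cite{BS}, and splitting the spectrum from \cite{FFN}.

\section{Comparison of Models for High Thresholds}\label{sec:models}

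We now consider open convex sets $\{C_s\}_{s\in\N}$ with exit time $\tau$, and write
$$p_s=\gamma_N(C_s^c),\qquad\Lambda(t)=\sum_{s=0}^{t-1}p_s,\qquad H(t)=-\log\PP(\tau\geq t).$$
For small $p_s$, the model with independent observations gives $H(t)\approx\Lambda(t)$.

\subsection{Stationary Case}

We first determine when, and how, this approximation fails under long memory. For $0<\beta<1$ and $a\geq0$, put $\varphi(m)=m(1-\log m)$, with $\varphi(0)=0$, and
\begin{equation}\label{eq:Theta}
\Theta(a)=\sup_{m:[0,1]\to[0,1]}\Big\{\int_0^1\varphi(m(x))\,dx-\frac a2\int_0^1\!\!\int_0^1\frac{m(x)m(y)}{|x-y|^{\beta}}\,dx\,dy\Big\}.
\end{equation}
The function $\Theta$ is continuous and positive, with $\Theta(0)=1$ and $\Theta(a)<1$ for $a>0$. We also need the Riesz capacity $c_\beta$ of $[0,1]$. Thus $1/c_\beta$ is the minimum of $\iint|x-y|^{-\beta}d\rho(x)d\rho(y)$ over probability measures $\rho$ on $[0,1]$. It is classical that the minimiser has density proportional to $(x(1-x))^{(\beta-1)/2}$, see \cite{Landkof}, which gives
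$$c_\beta=\frac{\cos(\pi\beta/2)}{\pi}\,\frac{\Gamma((1+\beta)/2)^2}{\Gamma(1+\beta)}.$$

\begin{thm}\label{thm:longmemory}
Let $N=1$. Assume that $r$ is non-increasing on $\N$ and that $r(t)\sim r_0t^{-\beta}$, where $r_0>0$ and $0<\beta<1$. Let $C_s=(-\infty,b)$ with $b\geq1$, and put
$$p=\Pb(b),\qquad a=b^2p\,t\,r(t).$$
Along any sequence of pairs $(b,t)$ with $t\geq1$ and $b+t\to\infty$, we have
$$H(t)\sim\begin{cases}t\,p\,\Theta(a)&\text{if $a$ stays bounded,}\\[1ex]
\dfrac{c_\beta}{2r(t)}\Big(\sqrt{b^2+2\log a}-b\Big)^2&\text{if }a\to\infty.\end{cases}$$
In particular, $H(t)\sim tp$ if and only if $a\to0$.
\end{thm}

\begin{rem}
The tail is therefore exponential up to times of order $(b^2p)^{-1/(1-\beta)}$. This scale was predicted in \cite{Olla} for the closely related return times. For fixed $b$ we recover $H(t)\sim c_\beta(1-\beta)\log t/r(t)$, which is due to \cite{FFMui}. Section 1.6.3 of that paper describes an extension to $b\sim b_0\sqrt{\log t}$ with $b_0<\sqrt{2(1-\beta)}$, where $a$ grows like a power of $t$. Theorem \ref{thm:longmemory} covers every relation between $b\geq1$ and $t$, including the transition itself.
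\end{rem}

\subsection{Non-Stationary Case}

For arbitrary moving sets, the independent model is accurate in the bulk of the distribution, and the far tail is light.

\begin{thm}\label{thm:indep}
Let $Z$ be admissible.
\begin{itemize}
\item[(i)] For every $L<\infty$ we have $H(t)/\Lambda(t)\to1$ as $\max_{s<t}p_s\to0$, uniformly over all sets and horizons with $0<\Lambda(t)\leq L$. If $w$ is bounded, this also holds with $L=\infty$.
\item[(ii)] For every $k\geq1$ there is an $M_k<\infty$ such that $\PP(\tau\geq t)\leq M_k\Lambda(t)^{-k}$ for all sets and horizons.
\end{itemize}
\end{thm}

To pass to return periods, fix an integer $Y\geq1$, the length of a year. By a \emph{high threshold limit} we mean a sequence of families $\{C_s\}_{s\in\N}$, each with $\sum_sp_s>0$ and $p_{s+Y}\geq p_s$ for all $s$, along which
$$\sup\{p_s:\Lambda(s)\leq L\}\to0\quad\text{for every }L<\infty.$$
This includes constant and seasonal thresholds that tend to infinity, and it allows a slowly increasing risk.

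\begin{cor}\label{cor:return}
Let $Z$ be admissible, and let $\tau^{\mathrm{IS}}$ be the exit time from the same sets for an independent sequence with marginal law $\gamma_N$. In every high threshold limit,
$$\E[\tau^k]\big/\E\big[(\tau^{\mathrm{IS}})^k\big]\to1\quad\text{for all }k\geq1.$$
If $\widetilde\tau$ is the exit time of any fixed stationary, strongly mixing process with marginal law $\gamma_N$, then $\liminf\E[\widetilde\tau]/\E[\tau]\geq1$.
\end{cor}

\begin{rem}
The last statement proves, for strongly mixing alternatives, the asymptotic conservativeness suggested in \cite{Sande}. The stationary model with power-law correlations fitted there has $\beta=1/1.38$, so its tail is exponential up to roughly the power $3.6$ of the return period. The autoregressive model and the seasonal Gaussian model have bounded spectral densities, so Theorem \ref{thm:indep}(i) applies to them at all horizons. We prove no rates of convergence. At the thresholds covered by the data in \cite{Sande}, where $r(1)$ is close to one, the independent model is still far from accurate.
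\end{rem}

\appendix
\section{Technical Results and Proofs}\label{sec:proofs}

Given a finite set $S$, we write $Z_s=B_s\xi$ for $s\in S$, where $\xi$ has law $\gamma_d$ and $d$ is the rank of $R$. Then $B_sB_s^T=I$. With $A=\{x\in\R^d:B_sx\in C_s\text{ for all }s\in S\}$, we have $H(C)=-\log\gamma_d(A)$ and
\begin{equation}\label{eq:white}
\II(C)=\inf_{x\in\R^d}\Big\{\tfrac12|x|^2+\sum_{s\in S}\chi(C_s-B_sx)\Big\}.
\end{equation}

We begin with the properties of the centred hazard.

\begin{lemm}\label{lem:chi}
Let $J\subseteq\R^N$ be non-empty, open and convex, and put $p=\gamma_N(J^c)$.
\begin{itemize}
\item[(a)] We have $\chi(J)\geq p$, and $\chi(J)<\infty$ if and only if $0\in J$. In that case the supremum is attained at a unique $\mu(J)$. The probability measure $\nu_J$ proportional to $e^{\ip{\mu(J)}{z}}\1_J\,d\gamma_N$ is centred, and $\chi(J)=D(\nu_J\|\gamma_N)\leq D(\nu\|\gamma_N)$ for every centred $\nu$ with $\nu(J)=1$.
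\item[(b)] The function $y\mapsto\chi(J-y)$ is convex and lower semicontinuous on $\R^N$. On $J$ it is smooth, with gradient $\mu(J-y)$.
\item[(c)] If $0\in J$, then $\ip{\mu(J)}{y}\leq2\sqrt{N\chi(J)}$ for all $y\in J$.
\item[(d)] If $p>0$, then $\chi(J-y)\geq p\exp\big(-|y|\sqrt{2\log(1/p)}-|y|^2/2\big)$ for all $y$.
\item[(e)] As $p\to0$ we have $\chi(J)/p\to1$ uniformly in $J$. For all small $p$ we have $|\mu(J)|\leq8p\sqrt{2\log(1/p)}$.
\end{itemize}
\end{lemm}

\begin{proof}
(a) The choice $\mu=0$ gives $\chi(J)\geq p$. If $0\notin J$, take $\mu$ with $\ip{\mu}{z}<0$ on $J$ and let its length tend to infinity. If $0\in J$, then $\int_Je^{\ip{\mu}{z}}d\gamma_N$ is strictly convex in $\mu$ and tends to infinity with $|\mu|$. Its gradient vanishes at the minimiser, so $\nu_J$ is centred. On $J$ we have $\log(d\nu_J/d\gamma_N)=\ip{\mu(J)}{z}+\chi(J)$. This and \eqref{eq:DV} give the remaining claims.

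(b) For each $\mu$, the function $y\mapsto\int_{J-y}e^{\ip{\mu}{z}}d\gamma_N$ is continuous, and it is log-concave by Theorem \ref{thm:BL}. This proves the first claim. Put $\Psi(\lambda)=\log\int_Je^{\ip{\lambda}{z}}d\gamma_N$. The substitution $\lambda=\mu+y$ gives
$$\chi(J-y)=\sup_\lambda\{\ip{\lambda}{y}-\Psi(\lambda)\}-|y|^2/2.$$
For $y\in J$, the maximiser solves $\nabla\Psi(\lambda)=y$. It is smooth in $y$ because $\nabla^2\Psi$ is positive definite. The gradient is therefore $\lambda-y=\mu(J-y)$.

(c) Let $\mu=\mu(J)$, let $X$ have law $\nu_J$, and write $\E|X|^2=Nv$. Theorem \ref{thm:BL} gives $v\leq1$. For $0\leq t<1$ we have $(1-t)J+ty\subseteq J$, so
$$\int_{(1-t)J+ty}e^{\ip{\mu}{z}-|z|^2/2}dz=(1-t)^N\int_Je^{\ip{\mu}{z+t(y-z)}-|z+t(y-z)|^2/2}dz$$
is largest at $t=0$. Its logarithmic derivative there is
$$-N+\E\ip{\mu-X}{y-X}=\ip{\mu}{y}-N(1-v),$$
which is thus non-positive. Since Gaussian laws maximise entropy for a given second moment, we have $\chi(J)\geq\frac N2(v-1-\log v)\geq\frac N4(1-v)^2$. The claim follows.

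(d) Let $\bar z$ be the mean of $\gamma_N$ conditioned on $J^c$. By Jensen's inequality,
$$\gamma_N(J^c-y)=\int_{J^c}e^{\ip{z}{y}-|y|^2/2}d\gamma_N\geq p\,e^{\ip{\bar z}{y}-|y|^2/2}.$$
Taking $y=\bar z$ shows that $|\bar z|^2\leq2\log(1/p)$. Now use (a).

(e) We have $e^x\geq1+x+x_+^2/2$, and $\int_J\ip{\mu}{z}_+^2\,d\gamma_N\geq(\frac12-\sqrt{3p})|\mu|^2$ by the Cauchy--Schwarz inequality. For small $p$ and all $\mu$ it follows that
$$\int_Je^{\ip{\mu}{z}}d\gamma_N\geq1-p-p|\bar z||\mu|+|\mu|^2/8\geq1-p-2p^2|\bar z|^2.$$
Hence $\chi(J)\leq p(1+o(1))$. At $\mu=\mu(J)$ the left side is at most $1-p$, which gives $|\mu(J)|\leq8p|\bar z|$.
\end{proof}

Let $C$ be proper. By Lemma \ref{lem:chi}, the objective in \eqref{eq:white} is lower semicontinuous, coercive and strictly convex. It is finite exactly on the open set $A$, where it is smooth. It therefore has a unique minimiser $x^*$, and with $f_s^*=B_sx^*$ we have
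\begin{equation}\label{eq:stationary}
x^*=-\sum_{s\in S}B_s^T\mu^*_s,\qquad\mu^*_s=\mu(C_s-f^*_s).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Shifting by $x^*$ and using \eqref{eq:stationary}, we get
$$\gamma_d(A)=e^{-|x^*|^2/2}\int\prod_{s\in S}e^{\ip{\mu_s^*}{B_sx}}\1_{C_s-f^*_s}(B_sx)\,d\gamma_d(x).$$
By Lemma \ref{lem:chi}(a), the factor with index $s$ is centred and has integral $e^{-\chi(C_s-f_s^*)}$. Closing the sets changes no integral, so Theorem \ref{thm:NT} gives $\gamma_d(A)\geq e^{-\II(C)}$.
\end{proof}

For the lower bounds we split the spectrum. If $Z$ has a spectral density and $K>0$, the spectral representation gives $Z=Z'+Z''$. Here $Z'$ and $Z''$ are independent stationary Gaussian processes with densities $w\1_{\{\|w\|\leq K\}}$ and $w\1_{\{\|w\|>K\}}$. The covariance matrix of $\{Z'_s\}_{s\in S}$ is at most $KI$, and $\|\Cov(Z_s'',Z_t'')\|\leq\eps(K)$. By the Cauchy--Schwarz inequality, every square-integrable random variable $G$ then satisfies
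\begin{equation}\label{eq:split}
\sum_{s\in S}\big|\E[Z'_sG]\big|^2\leq K\,\E[G^2],\qquad\big|\E[Z_s''G]\big|^2\leq\eps(K)\,\E[G^2].
\end{equation}

The next result is the core of the argument.

\begin{prop}\label{prop:key}
Assume $\sigma<\infty$ and let $\theta,\eta\in(0,1)$. There are constants $M<\infty$, depending only on $N$ and $\theta$, and $\kappa>0$ with the following property. Let $S'\subseteq S$ satisfy $\|r(s-s')\|\leq\theta$ for all distinct $s,s'\in S'$. Let $J_s$, $s\in S'$, be open convex sets containing $0$. If $\nu$ is a centred probability measure on $\R^d$ under which $B_sx\in J_s$ almost surely for all $s\in S'$, then
$$D(\nu\|\gamma_d)\geq(1-\eta)e^{-M\sigma}\sum_{s\in S'}\min\{\chi(J_s),\kappa\}.$$
\end{prop}

\begin{proof}
Discard the indices with $J_s=\R^N$, and put $u_s=\dist(0,J_s^c)$. By separation, $\gamma_N(J_s^c)\geq\Pb(u_s)$. We will show that if all $u_s\geq u_0$, then
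\begin{equation}\label{eq:keyclaim}
D(\nu\|\gamma_d)\geq(1-o(1))e^{-M\sigma}\sum_{s\in S'}\gamma_N(J_s^c).
\end{equation}
Throughout this proof, $o(1)$ refers to $u_0\to\infty$ and is uniform in $S$, $S'$, $\nu$ and the sets.

This suffices. Indeed, fix a large $u_0$ and put $\kappa=\Pb(u_0)$. Replace each $J_s$ with $u_s<u_0$ by the larger set $(u_0/u_s)J_s$. Its term in the sum in \eqref{eq:keyclaim} is at least $\kappa$. The other terms equal $(1-o(1))\chi(J_s)$ by Lemma \ref{lem:chi}(e).

\emph{Step 1: Soft constraints.} Order $S'$ as $s_1,\dots,s_n$ with $u_{s_1}\geq\dots\geq u_{s_n}$. Put $U_s(y)=u_s^5\dist(y,J_s)^2$ and
$$F_k=\max_{\zeta\in\R^d}\Big\{-\log\int\exp\Big(\ip{\zeta}{x}-\sum_{j\leq k}U_{s_j}(B_{s_j}x)\Big)d\gamma_d(x)\Big\}.$$
As in Lemma \ref{lem:chi}(a), the maximum is attained, and the normalised integrand at the maximiser defines a centred probability measure $\nu_k$. Its density with respect to $\gamma_d$ is log-concave. We have $F_0=0$, and \eqref{eq:DV} gives $D(\nu\|\gamma_d)\geq F_n$.

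Fix $k\geq1$, write $i=s_k$ and $u=u_i$, and let $X$ have law $\nu_{k-1}$. Using the maximiser for $F_{k-1}$ in the definition of $F_k$, we obtain
\begin{equation}\label{eq:increment}
F_k-F_{k-1}\geq-\log\E\big[e^{-U_i(B_iX)}\big]\geq\E\big[1-e^{-U_i(B_iX)}\big].
\end{equation}
By Theorem \ref{thm:BL}, $B_iX$ has a density $e^{-\psi}$ with respect to $\gamma_N$, where $\psi$ is convex. By Jensen's inequality, $\psi$ has at most quadratic growth. In the next two steps we prove that
\begin{equation}\label{eq:density}
\psi(h)\leq M\sigma+o(1)\qquad\text{for all }|h|\leq u+2.
\end{equation}

\emph{Step 2: A localised shift.} Put $\theta'=(1+\theta)/2$, $M=4N/(1-\theta')^2$ and $K=e^{u^2/M}$. Split $Z$ at height $K$, and write $\eps=\eps(K)$ and $\Sigma=\Cov(Z_0')\geq(1-\eps)I$. For $|h|\leq u+2$, define
$$G=\ip{\Sigma^{-1}h}{Z_i'},\qquad x_h=\E[\xi G],\qquad v_s=B_sx_h=\E[Z_s'G].$$
Then $v_i=h$ and $\E[G^2]\leq|h|^2/(1-\eps)$. Bessel's inequality gives $|x_h|^2\leq\E[G^2]$. For large $u_0$ we therefore have
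\begin{equation}\label{eq:cost}
\tfrac12|x_h|^2-\tfrac12|h|^2\leq\eps u^2=M\eps(K)\log K\leq M\sigma+o(1).
\end{equation}
Moreover, by \eqref{eq:split} and the assumption on $S'$,
\begin{equation}\label{eq:spread}
\sum_s|v_s|^2\leq2K(u+2)^2,\qquad|v_s|\leq\frac{\theta+\eps}{1-\eps}(u+2)\leq\theta'u\quad\text{for }s\in S'\setminus\{i\}.
\end{equation}

\emph{Step 3: The entropy of the shift.} Let $e^{-W}$ be the Lebesgue density of $X$. Thus $W$ is the sum of $|x|^2/2$, an affine function, and the terms $U_s(B_sx)$ with $s\in\{s_1,\dots,s_{k-1}\}$. Integration by parts gives $\E[\nabla W(X)]=0$. The relative entropy of the law of $X$ with respect to that of $X-x_h$ is therefore
$$\Delta=\E\big[W(X+x_h)-W(X)-\ip{\nabla W(X)}{x_h}\big].$$
The gradient of $U_s$ is $2u_s^5$-Lipschitz, and $U_s$ and its gradient vanish on $\{|y|\leq u_s\}$. Hence
$$U_s(y+v)-U_s(y)-\ip{\nabla U_s(y)}{v}\leq u_s^5|v|^2\,\1_{\{|y|>u_s-|v|\}}.$$
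For the indices occurring in $W$ we have $u_s\geq u$, so $u_s-|v_s|\geq(1-\theta')u_s$. By \eqref{eq:subgauss} and \eqref{eq:spread}, for large $u_0$,
\begin{align*}
\Delta&\leq\tfrac12|x_h|^2+2N\sum_{j<k}u_{s_j}^5e^{-2u_{s_j}^2/M}|v_{s_j}|^2\\
&\leq\tfrac12|x_h|^2+4Nu^5(u+2)^2e^{-u^2/M}=\tfrac12|x_h|^2+o(1).
\end{align*}
On the other hand, applying $B_i$ does not increase relative entropy. Since $B_iX$ is centred, this gives
$$\Delta\geq\tfrac12|h|^2+\E[\psi(B_iX+h)]-\E[\psi(B_iX)]\geq\tfrac12|h|^2+\psi(h).$$
The last step uses Jensen's inequality and the fact that $-\E[\psi(B_iX)]$ is a relative entropy, hence non-negative. Together with \eqref{eq:cost}, these two bounds prove \eqref{eq:density}.

\emph{Step 4: The cost of one constraint.} Let $Q=J_i^c\cap\{|y|\leq u+1\}$ and $\lambda=1+u^{-3}$. Since $\gamma_N(|y|>u+1)=o(\Pb(u))$, we have
$$\gamma_N(\lambda Q)\geq e^{-(\lambda^2-1)(u+1)^2/2}\gamma_N(Q)=(1-o(1))\gamma_N(J_i^c).$$
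For $y\in Q$ there is a unit vector $\nn$ with $\ip{\nn}{z}\leq\ip{\nn}{y}$ for all $z\in J_i$. Then $\ip{\nn}{y}\geq u$, so $\dist(\lambda y,J_i)\geq(\lambda-1)u=u^{-2}$. Thus $U_i\geq u$ on $\lambda Q$. Since $\lambda Q\subseteq\{|y|\leq u+2\}$, \eqref{eq:increment} and \eqref{eq:density} give
$$F_k-F_{k-1}\geq(1-e^{-u})\,\PP(B_iX\in\lambda Q)\geq(1-o(1))e^{-M\sigma}\gamma_N(J_i^c).$$
Summing over $k$ proves \eqref{eq:keyclaim}.
\end{proof}

We apply this to the process conditioned on survival. For proper $C$, let $\bar x\in A$ be the mean of $\gamma_d$ conditioned on $A$, and let $\nu$ be this conditional law translated by $-\bar x$. Its density with respect to $\gamma_d$ is the log-concave function $\1_A(x+\bar x)\exp(H(C)-\ip{\bar x}{x}-|\bar x|^2/2)$. Consequently
\begin{equation}\label{eq:decomp}
H(C)=\tfrac12|\bar x|^2+D(\nu\|\gamma_d).
\end{equation}
The measure $\nu$ is centred, and under it $B_sx\in J_s:=C_s-B_s\bar x$ for all $s$.

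\begin{lemm}\label{lem:certificate}
Let $Z$ be admissible and $\eta\in(0,1)$. There is a $\kappa>0$ such that the following holds for every proper $C$. If $g_s\in\R$ and $\mu_s\in\R^N$ satisfy
\begin{equation}\label{eq:minorant}
g_s+\ip{\mu_s}{y}\leq\min\{\chi(C_s-y),\kappa\}\qquad\text{for all }y\in C_s,\ s\in S,
\end{equation}
then
$$H(C)\geq(1-\eta)\Big(\sum_sg_s-\frac12\Big|\sum_sB_s^T\mu_s\Big|^2\Big).$$
Moreover, \eqref{eq:minorant} holds for the tangent of $y\mapsto\chi(C_s-y)$ at any point where this function is below a positive constant depending only on $\kappa$ and $N$.
\end{lemm}

\begin{proof}
By the Riemann--Lebesgue lemma, $\sup_{t\neq0}\|r(t)\|<1$. So \eqref{eq:decomp} and Proposition \ref{prop:key}, with $S'=S$, give
$$H(C)\geq(1-\eta)\Big(\tfrac12|\bar x|^2+\sum_s\big(g_s+\ip{\mu_s}{B_s\bar x}\big)\Big).$$
Minimising over $\bar x\in\R^d$ proves the first claim. A tangent lies below $\chi(C_s-y)$ by convexity. If the value at the point of tangency is $q$, then the tangent is at most $q+2\sqrt{Nq}$ on $C_s$, by Lemma \ref{lem:chi}(b) and (c).
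\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:main}(iii)]
If $q(C)$ is small enough, Lemma \ref{lem:certificate} applies to the tangents at $f_s^*$. These have $\mu_s=\mu_s^*$ and $g_s=\chi(C_s-f_s^*)-\ip{\mu_s^*}{f_s^*}$. By \eqref{eq:stationary}, the resulting lower bound is $(1-\eta)\II(C)$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:main}(ii)]
By \eqref{eq:white} and \eqref{eq:decomp}, it is enough to prove $D(\nu\|\gamma_d)\geq c\sum_s\chi(J_s)$ for some $c\in(0,1]$. Choose $\ell\geq1$ such that $\|r(t)\|\leq1/2$ for $|t|\geq\ell$. Applying Proposition \ref{prop:key} to each residue class modulo $\ell$ and averaging, we find $c_1,\kappa>0$ with
\begin{equation}\label{eq:smallterms}
D(\nu\|\gamma_d)\geq c_1\sum_{s\in S}\min\{\chi(J_s),\kappa\}.
\end{equation}
This controls all terms with $\chi(J_s)<3N$. Let $S'$ be the set of the remaining indices.

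Split $Z$ at a fixed height $K\geq1$ with $\eps(K)\leq1/2$. Then $\Cov(Z_0')\geq I/2$. So the Lebesgue density of $Z'_0$ is at most $1$, and Theorem \ref{thm:CDP} applies to $\{Z_s'\}_{s\in S'}$ with $k=2K$. Let $\rho_s$ be the Lebesgue density of $B_sx$ under $\nu$. Conditioning on $Z''$, we get
$$\E\Big[\prod_{s\in S'}\rho_s(Z_s)^{1/(2K)}\Big]\leq\E\Big[\prod_{s\in S'}\E\big[\rho_s(Z'_s+Z_s'')\,\big|\,Z''\big]^{1/(2K)}\Big]\leq1.$$
Hence \eqref{eq:DV} gives $2K\,D(\nu\|\gamma_d)\geq\sum_{s\in S'}\int\rho_s\log\rho_s$. By Theorem \ref{thm:BL}, $\int|y|^2\rho_s(y)\,dy\leq N$. Lemma \ref{lem:chi}(a) therefore yields
$$\chi(J_s)\leq\int\rho_s\log\rho_s+\frac N2\log(2\pi e)\leq\int\rho_s\log\rho_s+\frac{3N}2.$$
It follows that $4K\,D(\nu\|\gamma_d)\geq\sum_{s\in S'}\chi(J_s)$. Together with \eqref{eq:smallterms}, this completes the proof.
\end{proof}

We next show that the conditions cannot be weakened. When they fail, shrinking the variance is an efficient way to survive, and \eqref{eq:formula} does not account for it.

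\begin{proof}[Proof of necessity in Theorem \ref{thm:main}(ii) and (iii)]
For symmetric sets we have $x^*=0$, $\mu_s^*=0$ and $\chi(C_s)=-\log\gamma_N(C_s)$.

Suppose that $\|r(t)\|=1$ for some $t\neq0$. Then $\ip{\nn}{Z_0}=\ip{\nn'}{Z_t}$ for some unit vectors $\nn$ and $\nn'$. The two constraints $|\ip{\nn}{Z_0}|<b$ and $|\ip{\nn'}{Z_t}|<b$ give $H=\II/2$, while $q\to0$ as $b\to\infty$. So the limit in (iii) fails.

For the spectral conditions, fix a unit vector $\nn$ and put $X_s=\ip{\nn}{Z_s}$. Write the spectral measure of $X$ as $\rho=w_\nn\,d\omega/2\pi+\rho_{\mathrm{sing}}$, where $\rho_{\mathrm{sing}}$ is singular with mass $m_\nn$. Define
\begin{equation}\label{eq:defect}
\delta(K)=1-\frac1{2\pi}\int\frac{Kw_\nn}{K+w_\nn}\,d\omega\geq m_\nn+\frac1{4\pi}\int_{\{w_\nn>K\}}w_\nn\,d\omega.
\end{equation}
Consider the constraints $|X_s|<b$ for $0\leq s<t$. For these, $\II\geq2t\Pb(b)$, and $q\to0$ as $b\to\infty$, uniformly in $t$.

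Let $R_t$ be the covariance matrix of $X_0,\dots,X_{t-1}$. Weight their law by the factor $\exp(-\sum_sX_s^2/(2K))\leq1$. The total mass becomes $\det(I+R_t/K)^{-1/2}\geq e^{-t/(2K)}$. The normalised law is centred Gaussian with covariance $R_t(I+R_t/K)^{-1}$, whose diagonal entries we call $v_{s,t}$. Theorem \ref{thm:NT}, applied to symmetric slabs, gives
$$H\leq\frac t{2K}-\sum_{s<t}\log\big(1-2\Pb(b/\sqrt{v_{s,t}})\big).$$
Now $v_{s,t}$ is the mean square error in estimating $X_s$ from observations of $X_0,\dots,X_{t-1}$ in independent white noise of variance $K$. Thus it is the minimum of
$$\int|1-g|^2d\rho+\frac K{2\pi}\int|g|^2d\omega$$
over trigonometric polynomials $g$ with frequencies between $-s$ and $t-1-s$. Trigonometric polynomials are dense in $L^2(\rho+d\omega)$. So, as $\min(s,t-s)\to\infty$, $v_{s,t}$ tends to the value obtained by pointwise minimisation, which is $1-\delta(K)$. Since $\Pb(b/\sqrt{1-\delta})\leq e^{-b^2\delta/2}\Pb(b)$, we obtain
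$$\limsup_{t\to\infty}\frac Ht\leq\frac1{2K}-\log\big(1-2e^{-b^2\delta(K)/2}\Pb(b)\big).$$
Take $K=e^{b^2}$, so that $1/K=o(\Pb(b))$. Then
$$\limsup_{t\to\infty}\frac H\II\leq e^{-\delta(K)\log(K)/2}+o(1)\qquad\text{as }b\to\infty.$$
Hence the bound in (ii) forces $\delta(K)=O(1/\log K)$, and the limit in (iii) forces $\delta(K)=o(1/\log K)$.

We apply this to the $N$ coordinate vectors. By \eqref{eq:defect}, the diagonal entries of the spectral measure of $Z$ are absolutely continuous, so $Z$ has a spectral density $w$. Since $\|w\|\leq N\max_jw_{jj}$, we have $\|w\|\1_{\{\|w\|>K\}}\leq N\sum_jw_{jj}\1_{\{w_{jj}>K/N\}}$. So \eqref{eq:defect} gives $\sigma<\infty$ in case (ii) and $\sigma=0$ in case (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:apriori}]
In case (a) we have $f^*=0$. In case (b) we have $\mu_s^*>0$, because a Gaussian variable conditioned to lie below a level has negative mean. So $f^*=-R\mu^*\leq0$ by \eqref{eq:stationary}. In both cases $q(C)\leq\max_s\chi(C_s)$, which tends to zero by Lemma \ref{lem:chi}(e).
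\end{proof}

We now turn to the results of Section \ref{sec:models}.

\begin{proof}[Proof of Theorem \ref{thm:longmemory}]
Split the series $\sum_jr(j)e^{-ij\omega}$ at $|j|=1/|\omega|$ and sum the tail by parts. This shows that it converges for $0<|\omega|\leq\pi$, with partial sums bounded by a constant times $|\omega|^{\beta-1}$. So $Z$ has a spectral density obeying the same bound, and $Z$ is admissible.

We write $\chi(u)$ for $\chi((-\infty,u))$. On $[0,1)^2$, put $k_t(x,y)=r(\lfloor tx\rfloor-\lfloor ty\rfloor)/r(t)$. Since $1+|\lfloor tx\rfloor-\lfloor ty\rfloor|\geq t|x-y|$, the kernels $k_t$ are bounded by a fixed multiple of $|x-y|^{-\beta}$. By dominated convergence,
\begin{equation}\label{eq:kernel}
k_t\to|x-y|^{-\beta}\quad\text{in }L^1\text{ as }t\to\infty.
\end{equation}
For any $h_s\geq0$, convexity gives $\chi(b-f_s^*)\leq\chi(b+h_s)+\mu_s^*(h_s+f_s^*)$. Since $f^*=-R\mu^*$, Theorem \ref{thm:main}(i) yields
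\begin{equation}\label{eq:dualupper}
H(t)\leq\sum_{s<t}\big(\chi(b+h_s)+\mu_s^*h_s\big)-\tfrac12\ip{\mu^*}{R\mu^*},
\end{equation}
where $\mu_s^*>0$. We will also use that $\Pb(b+h)\leq p\,e^{-bh-h^2/2}$ for $h\geq0$.

\emph{Bounded $a$.} Here $b\to\infty$, since $tr(t)\to\infty$ as $t\to\infty$. Define $\Theta_t(a)$ by \eqref{eq:Theta} with the kernel $k_t$. As $\varphi$ is concave, the supremum may be restricted to functions with a constant value $m_s\in[0,1]$ on each interval $[s/t,(s+1)/t)$. Thus
$$tp\,\Theta_t(a)=\max_{m\in[0,1]^t}\Big\{p\sum_s\varphi(m_s)-\tfrac12b^2p^2\ip{m}{Rm}\Big\}.$$
We have $\Theta_t(a)-\Theta(a)\to0$. This follows from \eqref{eq:kernel} on subsequences with $t\to\infty$, and from $a\to0$ on subsequences with bounded $t$.

For the upper bound, put $m_s=\min\{1,\mu_s^*/(bp)\}$ and $h_s=b^{-1}\log(1/m_s)$. Then $\chi(b+h_s)+\mu_s^*h_s\leq p(\varphi(m_s)+o(1))$ uniformly in $s$. Since $r\geq0$, we also have $\ip{\mu^*}{R\mu^*}\geq b^2p^2\ip{m}{Rm}$. So \eqref{eq:dualupper} gives $H(t)\leq tp(\Theta_t(a)+o(1))$.

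For the lower bound, fix $\eta\in(0,1)$ and $m\in[0,1]^t$, and put $\mu_s=bpm_s$ and $g_s=p(\varphi(m_s)-\eta)$. We check \eqref{eq:minorant} for large $b$. For $y<b$, its left side is at most $p+b^2p\leq\kappa$. For $0\leq y<b$, we have
$$\chi(b-y)\geq\Pb(b-y)\geq p+y\phi(b)\geq p+bpy\geq g_s+\mu_sy.$$
For $y=-z/b\leq0$, we use that $\Pb(b+z/b)/p\to e^{-z}$ uniformly in $z\geq0$, and that $e^{-z}\geq\varphi(m_s)-m_sz$. These give $\Pb(b-y)\geq g_s+\mu_sy$ as well. Lemma \ref{lem:certificate} now yields $H(t)\geq(1-\eta)tp(\Theta_t(a)-\eta)$. Since $\Theta(a)$ is bounded away from zero, the first case follows.

\emph{The case $a\to\infty$.} Here $t\to\infty$. Put $h=\sqrt{b^2+2\log a}-b$, so that $bh+h^2/2=\log a$. Then $b+h\to\infty$, and $bh\to\infty$ because $b\geq1$.

Let $e_t$ be the minimum of $\ip{\rho}{R\rho}/r(t)$ over probability vectors $\rho$. For each $L$, the assumptions on $r$ give $r(j)/r(t)\geq\min\{L,|j/t|^{-\beta}\}-o(1)$ uniformly in $|j|\leq t$. Place the minimising weights at the points $s/t$, pass to a weak limit along a subsequence, and let $L\to\infty$. This shows that $\liminf e_t\geq1/c_\beta$. Now take $h_s=h$ in \eqref{eq:dualupper} and maximise over the value of $\sum_s\mu_s^*$. We get
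$$H(t)\leq t\chi(b+h)+\frac{h^2}{2r(t)e_t}.$$
Eventually $t\chi(b+h)\leq2tp/a=2/(b^2r(t))$, which is $o(h^2/r(t))$. This proves the upper bound.

For the lower bound, fix $\eta\in(0,1)$. Truncating and normalising the equilibrium density gives a bounded probability density $\rho$ on $[0,1]$ with Riesz energy at most $(1+\eta)/c_\beta$. Put
$$\mu_s=\frac{c_\beta h}{r(t)}\int_{s/t}^{(s+1)/t}\rho(x)\,dx,\qquad g_s=(1-\eta)h\mu_s,\qquad u=b+(1-\eta)h.$$
Then $u\to\infty$, and for large $a$,
$$\mu_s\leq c_\beta\|\rho\|_\infty\frac{b^2ph}a\leq c_\beta\|\rho\|_\infty\,\phi(b)\frac{\log a}a\leq\phi(b)\,a^{\eta-1}\leq\phi(u).$$
For $y<b$ it follows that
$$g_s+\mu_sy=\mu_s\big(u-(b-y)\big)\leq\phi(u)\big(u-(b-y)\big)_+\leq\min\{\Pb(b-y),u\phi(u)\}.$$
So \eqref{eq:minorant} holds eventually. Lemma \ref{lem:certificate} and \eqref{eq:kernel} give
$$H(t)\geq(1-\eta)\frac{c_\beta h^2}{r(t)}\Big(1-\eta-\frac{1+\eta}2-o(1)\Big),$$
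and we let $\eta\to0$.

In this case $H(t)/(tp)=O((\log a)^2/a)\to0$. Since $\Theta(a)<1$ for $a>0$, the last assertion of the theorem follows by passing to subsequences.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:indep}]
Let $S=\{s<t:p_s>0\}$, $\Lambda=\Lambda(t)$, $\bar p=\max_{s\in S}p_s$ and $l_s=\log(1/p_s)$. Assume for now that $\bar p$ is small. We first show that
\begin{equation}\label{eq:weighted}
Q(x):=\sum_{s\in S}p_sl_s|B_sx|^2\leq\delta\,(1+\Lambda)|x|^2,
\end{equation}
where $\delta=\delta(\bar p)\to0$ as $\bar p\to0$. Let $S_j=\{s:j\leq l_s<j+1\}$. Applying \eqref{eq:split} with $G=\ip{x}{\xi}$ and $K=e^{j/2}$, we get
$$\sum_{s\in S_j}p_sl_s|B_sx|^2\leq2(j+1)\Big(e^{-j/2}+\eps(e^{j/2})\sum_{s\in S_j}p_s\Big)|x|^2.$$
Since $\sigma=0$, summing over $j\geq\lfloor\log(1/\bar p)\rfloor$ gives \eqref{eq:weighted}. If $w$ is bounded, then $\eps(e^{j/2})=0$ for large $j$, and the factor $1+\Lambda$ can be dropped.

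(i) Taking $x=0$ in \eqref{eq:white} gives $H(t)\leq\sum_s\chi(C_s)=(1+o(1))\Lambda$. For the lower bound, apply Lemma \ref{lem:certificate} to the tangents at $0$, so that $g_s=\chi(C_s)\geq p_s$ and $\mu_s=\mu(C_s)$. By Lemma \ref{lem:chi}(e) and the Cauchy--Schwarz inequality, $|\sum_s\ip{\mu_s}{B_sx}|^2\leq128\Lambda Q(x)$ for all $x$. By \eqref{eq:weighted}, $|\sum_sB_s^T\mu_s|^2=o(\Lambda)$ in both of the stated cases.

(ii) Let $c\leq1$ be the constant in Theorem \ref{thm:main}(ii). Choose a small $p_0\leq1/e$ such that \eqref{eq:weighted} holds with $\delta=c/(8k)$ whenever $\bar p\leq p_0$. Suppose first that $\bar p\leq p_0$ and $\Lambda\geq1$. By Lemma \ref{lem:chi}(d), Jensen's inequality and $|x^*|^2\leq2\II$,
$$\II\geq\sum_sp_s\,e^{-1-l_s|f_s^*|^2}\geq\Lambda\,e^{-1-Q(x^*)/\Lambda}\geq\Lambda\,e^{-1-c\II/(2k)}.$$
Since $ez\leq e^z$, this gives $\Lambda\leq(2k/c)e^{c\II/k}\leq(2k/c)e^{H(t)/k}$. Thus $\PP(\tau\geq t)\leq(2k/c)^k\Lambda^{-k}$, which is trivially true for $\Lambda<1$ too.

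In general, enlarge each $C_s$ with $p_s>p_0$ to an open convex set with exit probability $p_0$. This does not decrease $\tau$, and the new value of $\Lambda$ is at least $p_0$ times the old one.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:return}]
Theorem \ref{thm:indep} applies to both $\tau$ and $\tau^{\mathrm{IS}}$. Use its first part when $\Lambda(t)\leq L$ and its second part otherwise, and let $L\to\infty$. This shows that $\PP(\tau\geq t)$ and $\PP(\tau^{\mathrm{IS}}\geq t)$ both equal $e^{-\Lambda(t)}+o(1)$, uniformly in $t$.

Let $t_1=\min\{t:\Lambda(t)\geq1\}$, which is finite and tends to infinity. The sequence $j\mapsto\Lambda(jY)$ is convex and vanishes at $0$. For $t\geq t_1\geq Y$ this gives
$$\Lambda(t)\geq\lfloor t/Y\rfloor/\lceil t_1/Y\rceil\geq t/(4t_1).$$
By Theorem \ref{thm:indep}(ii), the tails of $\tau/t_1$ and $\tau^{\mathrm{IS}}/t_1$ at $x\geq1$ are bounded by a constant times $x^{-k-1}$. By dominated convergence, the difference between their $k$-th moments tends to zero. These moments are bounded away from zero, because $\Lambda(t_1)\leq2$. This proves the first claim.

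For the second claim we use the usual blocking argument \cite{LLR}. Let $\alpha$ be the strong mixing coefficient of the alternative process. Fix $L$ and integers $n>L$ and $\ell\geq1$. If $\Lambda(t)\leq L$, cut $\{0,\dots,t-1\}$ into $n$ consecutive, possibly empty, blocks on which the sums $\Lambda_j$ of the $p_s$ are at most $L/n+o(1)$. Ignoring the last $\ell$ points of each block changes the survival probability by $o(1)$. The mixing property and the union bound then give
$$\PP(\widetilde\tau\geq t)\geq\prod_{j=1}^n(1-\Lambda_j)-n\alpha(\ell)-o(1)\geq e^{-\Lambda(t)}-\frac{L^2}n-n\alpha(\ell)-o(1).$$
Letting $\ell$, $n$ and $L$ tend to infinity in this order, we get $\PP(\widetilde\tau\geq t)\geq\PP(\tau\geq t)-o(1)$ uniformly in $t$. The tail bound for $\tau/t_1$ now yields $\E[\widetilde\tau]\geq\E[\tau]-o(t_1)$, which completes the proof.
\end{proof}

\end{document}
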